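# The Marginal Diversity Gain Sets the Order of the Online Stretch over I.I.D. Rayleigh and Finite-Rate Fast-Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang and Liu proved that a laxity-based policy is asymptotically optimal in underloaded systems with a polymatroid capacity region and one common deadline. They left open the case in which each user tolerates a delay of $\xi$ times its file size. We determine, up to constant factors, the stretch that an online policy can guarantee on all traffic that is schedulable offline with stretch $\xi$. We assume i.i.d. fast fading, worst-case arrivals, arbitrary file sizes and no extra speed. The rate distribution must have an atom at its maximum, or satisfy a smoothness condition that covers Rayleigh fading. Let $g_K$ be the diversity gain of $K$ users, with $K/g_K\approx\xi$. In the exact capacity region, the best guarantee is $\Theta(1/(g_K-g_{K-1}))$ as $\xi\to\infty$. This is $\Theta(\xi\log\xi\log\log\xi)$ for Rayleigh fading and exponential in $\xi$ for every nonconstant channel with finitely many rates. We also give tight bounds for the polymatroid region, where the exponential loss remains and the Rayleigh loss falls to a constant factor.

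## I. Introduction

A base station that can choose among $k$ fading channels obtains $g_k$ times the throughput of a single user. This gain costs delay, because $k$ users must be kept waiting. If they share the channel equally, each has *stretch* $k/g_k$, where stretch is the ratio of a user's delay to its transmission time in an empty cell.

Wu, Zhang and Liu [1] studied this tradeoff under hard deadlines. They replaced the capacity region by its polymatroid outer bound. For a common deadline, they proved that their L²HPR policy finds a feasible schedule whenever one exists, in the limit of short slots. Their stationary-arrival model instead gives all users a common stretch limit $\xi$. L²HPR appeared optimal in their simulations of that model too, but they had no proof. We ask what any online policy can guarantee there.

Flow-level scheduling over fast fading has also been studied for mean delay [2], [3], and the polymatroid bound is due to Sadiq and de Veciana [2]. Those results do not bound the stretch of individual users.

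More is known in machine scheduling. Earliest-Deadline-First (EDF) is optimal on one machine [4]. On several machines no online policy is optimal [5], although double speed suffices on identical machines [6]. For maximum stretch on one machine, the competitive ratio is at least a power of the ratio of job sizes [7]–[9]. These lower bounds need the optimal stretch to be unknown, since EDF attains it once it is known. With speed $1+\varepsilon$, constant ratios are available on identical and related machines [8], [10]. In our setting the target $\xi$ is known and there is no extra speed, so all of the loss comes from multi-user diversity.

In this paper we find the order of that loss for two classes of i.i.d. fast-fading channels (Definition 1), with worst-case arrivals and unrestricted file sizes. Let $K$ satisfy $K/g_K\approx\xi$, so that the offline stretch is the inverse of the *average* gain per user. We prove that in the exact capacity region, the best online stretch has the order of the inverse *marginal* gain, $1/(g_K-g_{K-1})$. We also determine the order in the polymatroid region. For both classes, in either region, no online policy is optimal once $\xi$ is large. Table I gives examples. We know of no earlier bounds of this kind.

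**Table I.** Order of the best online stretch. In the first row, $b$ is the ratio of peak rate to mean rate, and $q\in(0,1)$ is the probability of being below the peak.

| Channel | Exact region | Polymatroid region |
|---|---|---|
| Finitely many rates | $q^{-b\xi}$ | $q^{-b\xi}$ |
| ON/OFF, equally likely | $4^{\xi}$ | $4^{\xi}$ |
| Uniformly distributed rate | $\xi^2$ | $\xi\log\xi$ |
| Rayleigh fading, Shannon rate | $\xi\log\xi\log\log\xi$ | $\xi$ |

Two ideas are borrowed. We hurry a policy by threatening it with a stream of tiny jobs, as Leonardi and Raz [11] did for flow time. Our policy follows a simulated reference server, as in fair queueing [12]. The new ingredients are a weighted throughput inequality that prices hurried service, a backlog bound that applies recursively to the stream itself, and a way to follow the reference server inside a polymatroid.

## II. System Model

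### A. Traffic and Channel Model

A *sequence* is a finite set of users. User $i$ arrives at time $A_i$ and reveals its file size $F_i>0$. The channel rates $R_i$ are independent copies of a nonconstant variable $R\ge0$ with $\mathbf ER=1$ and distribution function $H$. Put $g_0=0$ and $g_k=\mathbf E\max_{i\le k}R_i$. The marginal gains are

$$s_{k+1}=g_{k+1}-g_k=\int_0^\infty H(x)^k(1-H(x))\,dx. \tag{1}$$

Thus $s_k$ decreases strictly from $s_1=1$ to $0$, and $k/g_k$ increases strictly to infinity. By Cauchy–Schwarz, $s_{k+1}/s_k$ is nondecreasing, so $s_2s_k\le s_{k+1}\le s_k$.

**Definition 1** (Peaked and smooth channels).

a) The channel is *peaked* if $R\le b$ and $p=\mathbf P(R=b)>0$ for some $b$. We write $q=1-p$. Note that $b>1$ and $q>0$.

b) The channel is *smooth* if $R=\Phi(U)$, where $U$ is exponential with mean 1 and $\Phi:[0,\infty)\to[0,\infty)$ is concave and continuously differentiable, with $0<\Phi'(x)\le\beta\,\Phi'(x+1)$ for some constant $\beta$ and all $x\ge0$.

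The Rayleigh channel of [1] is smooth, with $\Phi(x)\propto\ln(1+\gamma x)$ at mean SINR $\gamma$. So is the uniform distribution on $[0,2]$, with $\Phi(x)=2(1-e^{-x})$.

### B. Scheduling Process

As in [1], [2], fading is infinitely fast, so at each time the base station chooses a rate vector $c$ from a capacity region. The *exact region* $\mathcal C$ consists of the vectors $c_i=\mathbf E[R_i\chi_i]$, where the $\chi_i\ge0$ are functions of the channel state with $\sum_i\chi_i\le1$.

For a concave nondecreasing sequence $h$ with $h_0=0$, let

$$\mathcal P(h)=\Big\{c\ge0:\ \sum_{i\in S}c_i\le h_{|S|}\text{ for all }S\Big\}.$$

By Edmonds' theorem [13], these are exactly the nonnegative vectors dominated by a convex combination of permutations of $(h_1-h_0,h_2-h_1,\dots)$. The *polymatroid region* is $\bar{\mathcal C}=\mathcal P(g)\supseteq\mathcal C$.

Both regions are convex and closed under decreasing coordinates. Serving the best of $k$ users, with random tie-breaking, gives each the rate $g_k/k$. Taking convex combinations over sets of at most $m$ users shows that

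$$0\le c_i\le g_m/m\ \text{ for all } i,\quad \sum_ic_i\le g_m\quad\Longrightarrow\quad c\in\mathcal C. \tag{2}$$

A user is *present* from its arrival until its completion, and only present users are served. A schedule has stretch at most $\xi$ if it completes each user by its deadline $A_i+\xi F_i$. A sequence with such a schedule is *$\xi$-schedulable*. A policy is *online* if the amounts it has delivered by time $t$ depend only on the users that arrived before $t$. It may know $\xi$ and $H$.

**Definition 2** (Online stretch). A policy *guarantees* $X$ if its stretch is at most $X$ on every $\xi$-schedulable sequence. Let $X^*(\xi)$ be the infimum of the online guarantees when both online and offline schedules use $\mathcal C$. Define $\bar X^*(\xi)$ in the same way for $\bar{\mathcal C}$.

Limits of slotted online policies, such as L²HPR, are online. A randomized policy that meets its guarantee almost surely can be replaced by its expected rates, so we consider only deterministic policies.

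### C. Critical Number of Users

For $\xi>1$, let $K$ be the largest integer with $K/g_K<\xi$, and put $\tau=K/g_K$. Then

$$\tau<\xi\le\frac{K+1}{g_{K+1}}\le2\tau,\qquad \xi s_{K+1}<1. \tag{3}$$

Any $K$ users can be served at rate $1/\tau$ each. All asymptotics are for $\xi\to\infty$, and implied constants depend only on $H$.

**Lemma 1.** *The following hold in both regions, for any interval of length $T$.*

*a) If on average at most $m$ users of a set are present during the interval, where $m\ge1$ is an integer, then the set receives at most $g_mT$.*

*b) In a $\xi$-schedulable sequence, the users whose windows $[A_i,A_i+\xi F_i]$ lie in the interval have total size $W\le g_{K+1}T$.*

*Proof.* When $Q$ users of a set are present, their total rate is at most $g_Q\le g_m+s_m(Q-m)$. Integration gives a).

For b), take $m=K+1$ and a schedule of stretch at most $\xi$, so that $\int Q\,dt\le\xi W$. By (3),

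$$(1-\xi s_{K+1})W\le\big(g_{K+1}-(K+1)s_{K+1}\big)T\le(1-\xi s_{K+1})g_{K+1}T,$$

and the common factor is positive. ∎

## III. Lower Bounds for Online Policies

Fix a region and an online policy $\Pi$ that guarantees $X$. A single batch of $K$ equal files shows that $X\ge\tau\ge\xi/2$. At the cost of a factor of 2, we may therefore assume $X\ge\xi$.

### A. Clearing Times

We measure how far $\Pi$ falls behind at moments when an offline schedule could have finished all small files.

**Definition 3** (Clearing time). Time $t$ is *$f$-clearing* for a sequence if the users that arrive before $t$ have a schedule of stretch at most $\xi$ in which

a) every user of size at most $f$ is completed by $t$;

b) every user not completed by $t$ finishes more than $Xf$ before its deadline.

The *backlog* $Z$ is the total residual size under $\Pi$, at time $t$, of the users that arrived before $t$ and have size at most $f$. Let $\Lambda$ be the supremum of $Z/f$ over all sequences, all $f>0$ and all $f$-clearing times.

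Call a user *old* if it has size at most $f$ and arrives in $[t-Xf,t)$. Only old users contribute to $Z$. By Lemma 1b,

$$\sum_{i\text{ old}}F_i\le g_{K+1}(X+\xi)f\le4g_KXf. \tag{4}$$

In particular, $\Lambda<\infty$.

**Definition 4** (Flood). Let $t$ be $f$-clearing and let $N$ be a positive integer. Put $T=Xf$ and $\varphi=T/(N\tau)$. The *flood* replaces all arrivals from time $t$ onward by $N$ batches of $K$ users of size $\varphi$, released at the times $t+j\tau\varphi$, $0\le j<N$. Its total size is $g_KT$.

**Lemma 2.** *For large $N$, the flooded sequence is $\xi$-schedulable, and $\Pi$ completes all old users by $t+T$. At each time $t+j\tau\varphi$, $1\le j\le N$, the flood users released earlier have total residual size at most $\Lambda\varphi$ under $\Pi$. In particular, the flood receives at least $g_KT-\Lambda\varphi$ during $[t,t+T]$.*

*Proof.* Suspend the schedule of Definition 3 during $[t,t+T)$, and serve each flood user at rate $1/\tau$. Each batch finishes when the next is due. By condition b), all suspended users still finish at least $\eta$ before their deadlines, for some $\eta>0$ independent of $N$. So the sequence is schedulable, and the guarantee of $\Pi$ applies to the old users.

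For large $N$ we have $\varphi\le f$ and $X\varphi<\eta$. Each time $t+j\tau\varphi$ is then $\varphi$-clearing, and the definition of $\Lambda$ gives the rest. ∎

Floods bound $\Lambda$ from above in terms of $X$. We now construct traffic that bounds it from below.

### B. Peaked Channels

For a peaked channel, $b-g_k=\int_0^bH(x)^k\,dx$. With (1), this gives

$$p(b-g_k)\le s_{k+1}\le b-g_k\le bq^k. \tag{5}$$

**Theorem 1.** *For a peaked channel, in either region, every online guarantee is $\Omega(1/s_K)$.*

*Proof.* The total rate never exceeds $b$, so Lemma 2 gives $Z+g_KT-\Lambda\varphi\le bT$. Letting $N\to\infty$ and taking the supremum, we obtain

$$\Lambda\le X(b-g_K). \tag{6}$$

Now take a large integer $N$ and put $f=1/N$. Release one long user of size 1 at time 0. At each time $j\tau f$, $0\le j<N$, release $K-1$ short users of size $f$. Serving everyone at rate $1/\tau$ completes the sequence at time $\tau$, so $\tau$ is 1-clearing. Hence $\Pi$ delivers at least $K-\Lambda$ by then.

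Let $\tau'=(K-1)/g_{K-1}<\tau$. At any release time $t_0$, the offline schedule could instead serve the new batch alone and finish it at $t_0+\tau'f$. The long user would still finish by $\tau+\tau'f$, which is less than $\xi-Xf$ for large $N$. So $t_0+\tau'f$ is $f$-clearing.

Consider $\Pi$ during the period $[t_0,t_0+\tau f)$. Before the clearing time it delivers at most $b\tau'f$. Afterwards it delivers at most $\Lambda f$ to short users and at most $(\tau-\tau')f$ to the long user. Summing over the $N$ periods gives

$$K-\Lambda\le b\tau'+(\tau-\tau')+\Lambda.$$

Since $K=g_K\tau$, it follows that

$$2\Lambda\ge(b-1)(\tau-\tau')-(b-g_K)\tau.$$

By (5), $\tau-\tau'\to1/b$ and $(b-g_K)\tau\to0$. Thus $\Lambda=\Omega(1)$. Now (5) and (6) give $X=\Omega(1/s_K)$. ∎

### C. Smooth Channels in the Exact Region

For smooth channels we need a backlog of order $K$ files. We obtain it by forcing $\Pi$ to hurry on many size scales at once. Put

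$$y=\Phi(\ln K),\qquad\delta=\Phi'(\ln K),\qquad\epsilon=\delta/y.$$

**Lemma 3.** *For a smooth channel, $\epsilon\le1/\ln K$ and $|g_K-y|=O(\delta)$. For each fixed $a\in(0,1)$, we have $s_k=\Theta(\delta/K)$ uniformly over $aK\le k\le2K$, with constants that may depend on $a$. Consequently $g_k=g_K(1+O(\epsilon))$ in this range, and $\tau/\epsilon=\Theta(1/s_K)$.*

The proof is in Appendix A. The next lemma quantifies the throughput lost by concentrating service on few users.

**Lemma 4.** *For a smooth channel there is a constant $C_1>0$ such that, for large $K$, every $c\in\mathcal C$, every set $S$ of users and all real weights $\theta_i$,*

$$\sum_{i\in S}(1+\epsilon\theta_i)c_i\le g_K(1+C_1\epsilon)+\frac{2\epsilon}{\tau}\sum_{i\in S}e^{\theta_i}. \tag{7}$$

*Proof.* Write $R_i=\Phi(U_i)$. Concavity gives

$$R_i\le y\big(1+\epsilon(U_i-\ln K)\big)\le y\,(e^{U_i}/K)^\epsilon.$$

Hence $(1+\epsilon\theta_i)R_i\le yV_i^\epsilon$, where $V_i=e^{\theta_i+U_i}/K$.

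Put $\sigma=\frac1K\sum_{i\in S}e^{\theta_i}$. A union bound gives $\mathbf P(\max_{i\in S}V_i>v)\le\sigma/v$. The left side of (7) is therefore at most

$$y\,\mathbf E\max_{i\in S}V_i^\epsilon\le y\int_0^\infty\min\{1,\sigma u^{-1/\epsilon}\}\,du=\frac{y\,\sigma^\epsilon}{1-\epsilon}.$$

Finally, $\sigma^\epsilon\le1+\epsilon\sigma$, and Lemma 3 gives $y/(1-\epsilon)\le g_K(1+C_1\epsilon)\le2g_K$. ∎

**Lemma 5.** *For a smooth channel in the exact region, there is a constant $C_2$ such that $K\le C_2\Lambda$ for large $K$.*

*Proof.* Fix an integer $L$ with $\ln L\ge8(C_1+5)$, and let $n=\lfloor K/(4L)\rfloor$. For large $K$ we have $Ln\ge K/8$ and $g_n\ge g_K/2$. Choose a multiple $M$ of $L$ with $(\xi-\tau)M>X+\tau$, and put $f_\ell=M^{-\ell}$.

*The traffic.* Let $N$ be a positive integer. There are layers $\ell=0,\dots,L$. Layer $\ell$ releases a batch of users of size $f_\ell$ at every multiple of $\tau f_\ell$ in $[0,N\tau)$. A batch has $K-Ln$ users in layer 0 and $n$ users in every other layer. The total size is $NK$. Serving each user at rate $1/\tau$ keeps exactly $K$ users present, so the sequence is $\xi$-schedulable.

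*Inspections.* Layer 0 is inspected $\tau$ after each of its releases. Layer $\ell\ge1$ is inspected $\tau f_\ell/L$ after each of its releases. We claim that every inspection time of layer $\ell$ is $f_\ell$-clearing. This is immediate for $\ell=0$.

For $\ell\ge1$, follow the schedule above until the release in question. From then until the inspection, serve the new batch at rate $L/\tau$ per user. Keep the layers with smaller files at rate $1/\tau$, and suspend the layers with larger files.

These rates are feasible by time sharing. Giving $n$ users the rate $1/\tau$ takes a time fraction $n/(\tau g_n)\le1/(2L)$, and we need at most $2L$ such fractions.

Since $L$ divides $M$, the inspection falls on a period boundary of every layer with smaller files. So all earlier users of size at most $f_\ell$ are complete. The suspended users resume at rate $1/\tau$ and finish at least $(\xi-\tau)Mf_\ell-\tau f_\ell>Xf_\ell$ before their deadlines. This proves the claim.

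Layer $\ell$ has $N/f_\ell$ inspections. Its residual sizes under $\Pi$ at those times, counting only earlier arrivals, therefore sum to at most $N\Lambda$.

*Weights.* Let $\lambda_0=0$, and let $\lambda_\ell=\ln L$ for $\ell\ge1$. A user of layer $\ell$ has weight $\theta_i=\lambda_\ell$ on arrival. Its weight becomes $-j$ at the $j$th inspection of its layer strictly after its arrival. Then

$$\int_{A_i}^\infty e^{\theta_i}\,dt=\tau F_i\Big(1+\sum_{j\ge1}e^{-j}\Big)\le2\tau F_i. \tag{8}$$

Apply (7) to the users present under $\Pi$ and integrate over $[0,N\tau]$. By (8), the right side is at most $NK+(C_1+4)\epsilon NK$.

On the left, $\int\sum_ic_i\,dt\ge NK-\Lambda$, because $N\tau$ is 1-clearing. The term $\int\sum_i\theta_ic_i\,dt$ counts each bit with its weight at delivery, or with zero if it is not delivered by $N\tau$.

Every user meets at least one inspection by time $N\tau$. Suppose a bit of layer $\ell$ is still waiting at exactly $j$ inspections of its layer. It counts $\lambda_\ell$ if $j=0$, and at least $-j$ otherwise. In both cases it counts at least $\lambda_\ell-(\lambda_\ell+1)j$. The total of $j$ over the bits of a layer is at most $N\Lambda$. With $C_2=L\ln L+L+1$, we obtain

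$$\int\sum_i\theta_ic_i\,dt\ge N(Ln\ln L-C_2\Lambda).$$

Compare the two sides, divide by $\epsilon N$, and let $N\to\infty$. This gives $Ln\ln L-C_2\Lambda\le(C_1+4)K$. Since $Ln\ln L\ge(C_1+5)K$, the lemma follows. ∎

A policy could work off this backlog quickly if it gained diversity by letting flood users accumulate. Lemma 2 limits that option, because the flood obeys the same backlog bound.

**Theorem 2.** *For a smooth channel in the exact region, every online guarantee is $\Omega(1/s_K)$.*

*Proof.* By Lemma 3 it suffices to show $X=\Omega(\tau/\epsilon)$, so assume $X\le\tau/\epsilon$. Start a flood at an arbitrary $f$-clearing time. We integrate (7) over $[t,t+T]$, taking $S$ to be the old users and flood users present under $\Pi$.

Give each old user the weight $\theta_i=\ln\epsilon$. Then $1+\epsilon\theta_i\ge1/2$. Each is present for at most $XF_i$, so by (4) the old users contribute at most $4\epsilon Xg_KT\le4KT$ to $\int\sum_ie^{\theta_i}dt$.

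Give a flood user the weight $-j$ when its age lies in $[j\tau\varphi,(j+1)\tau\varphi)$. As in (8), the flood contributes at most $2\tau g_KT=2KT$ to $\int\sum_ie^{\theta_i}dt$. By Lemma 2, it contributes at least $-N\Lambda\varphi=-\Lambda T/\tau$ to $\int\sum_i\theta_ic_i\,dt$. Therefore

$$\frac Z2+g_KT-\Lambda\varphi-\frac{\epsilon\Lambda T}{\tau}\le g_KT(1+C_1\epsilon)+\frac{12\epsilon KT}{\tau}.$$

Let $N\to\infty$, substitute $T=Xf$, and take the supremum of $Z/f$. Using Lemma 5, we get

$$\Lambda\le\frac{2\epsilon X}{\tau}\big(\Lambda+(C_1+12)K\big)\le\frac{2\epsilon X}{\tau}\big(1+(C_1+12)C_2\big)\Lambda.$$

Since $0<\Lambda<\infty$, this yields $X=\Omega(\tau/\epsilon)$. ∎

### D. Smooth Channels in the Polymatroid Region

Lemma 4 is specific to the exact region, and the loss in $\bar{\mathcal C}$ can be smaller. We first show that it is not zero. This covers the Rayleigh gains used for L²HPR in [1].

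**Proposition 1.** *For a smooth channel and all large $\xi$, no online policy guarantees $\xi$ in the polymatroid region.*

*Proof.* Suppose $X=\xi$. During a flood, the average number of flood users present is at most $\xi g_K\le K+1$. By Lemma 1a, the flood and any one old user together receive at most $g_{K+2}T$. Lemma 2 then bounds the residual size of each old user by $\lambda f$, where $\lambda=2\xi s_{K+1}$. By Lemma 3, $\lambda\to0$.

Release a long user of size 1 at time 0, and one short user of size $f=s_2/N$ at each time $j/N$, $0\le j<N$. Serving the long user at rate 1 and the short users at rate $s_2$ completes everything at time 1. So time 1 is 1-clearing once $\xi\ge1/s_2$.

Any short user could instead be served alone at rate 1. For large $N$, the moment $f$ after its release is therefore $f$-clearing. During that interval of length $f$, the policy must give the short user at least $(1-\lambda)f$. It can then give the long user at most $(s_2+\lambda)f$.

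At all other times the long user has rate at most 1. Its residual size at time 1 is thus at least $s_2(1-s_2-\lambda)$. For large $\xi$ this exceeds $\lambda$, a contradiction. ∎

To describe the order of the online stretch in $\bar{\mathcal C}$, define, for $K\ge2$,

$$B_m=\sum_{k=1}^m\Big(1-\frac{g_k}{g_m}\Big),\qquad\Psi(\xi)=\inf_{m\ge2K}\frac{B_m}{g_m-g_{K+1}}. \tag{9}$$

**Theorem 3.** *For a smooth channel in the polymatroid region, every online guarantee is $\Omega(\xi+\Psi(\xi))$.*

The proof lets the long users build up one at a time. It is given in Appendix B.

## IV. An Order-Optimal Policy

### A. Design of the Policy

One policy matches all three theorems. Its parameter is a concave nondecreasing sequence $h$ with $h_0=0$, such that $\mathcal P(h)$ lies in the capacity region. Put

$$\rho=g_{K+1},\qquad G=\lim_kh_k,\qquad B=\sum_{k\ge1}(1-h_k/G).$$

We require $\rho<G<\infty$ and $B<\infty$.

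Let $w_m=m(2h_m-h_{m-1}-h_{m+1})/G\ge0$. Summing second differences gives

$$h_k=G\sum_{m\ge1}w_m\min\{1,k/m\}. \tag{10}$$

Letting $k\to\infty$ shows that $\sum_mw_m=1$. It follows that $B=\sum_mw_m(m-1)/2$, so $\sum_mmw_m=2B+1$. Set

$$\eta=\frac{G-\rho}{2B+1},\qquad r_m=\frac\rho m+\eta.$$

**Definition 5** (Reference-Tracking policy).

a) Simulate one reference server of rate $\rho$ that runs EDF with deadlines $A_i+\xi F_i$.

b) For each $m\ge1$, simulate a *lane* with one queue per user. Every bit served by the reference server is copied into that user's queue in every lane. A user is *active* in a lane if its queue is nonempty or is being fed.

c) If $r_m\ge\rho$, lane $m$ serves each bit as it is fed. Otherwise it serves, at rate $r_m$ each, the $m$ active users of smallest original size, or all active users if there are fewer. Ties follow a fixed order of arrival.

d) Serve user $i$ at the real rate $c_i=\sum_mw_mc_i^{(m)}$, where $c_i^{(m)}$ is its rate in lane $m$.

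When $r_m<\rho$, the queue being fed grows. Between two events of the reference server, users can only leave the active set. So each lane switches finitely often, and the policy is well defined.

### B. Order Optimality

**Lemma 6.** *The Reference-Tracking policy uses rates in $\mathcal P(h)$ and guarantees*

$$\xi+\frac{4B+2}{G-g_{K+1}}.$$

*Proof.* Lane $m$ serves at most $m$ users, each at rate at most $r_m$. So any $k$ users have total real rate at most

$$\sum_mw_m(\rho+\eta m)\min\{1,k/m\}\le\big(\rho+\eta(2B+1)\big)\sum_mw_m\min\{1,k/m\}=h_k.$$

The inequality is Chebyshev's sum inequality, since $\rho+\eta m$ increases with $m$ and $\min\{1,k/m\}$ does not.

On one preemptive server of rate $\rho$, EDF meets all deadlines if, for every interval, the jobs with windows inside it have total size at most $\rho$ times its length [4]. By Lemma 1b, the reference server thus completes user $i$ by $A_i+\xi F_i$. It remains to show that every lane completes user $i$ within a further $2F_i/\eta$.

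Fix a lane $m$ with $r_m<\rho$. Let $z$ be the queue of user $i$, and let $Y$ be the total queue of $i$ and the users ahead of it in size order. Each of these queues is at most $F_i$. Whenever $m$ of them are nonempty, $Y$ falls at rate at least $mr_m-\rho=m\eta$. Hence $Y\le mF_i$ at all times.

After the reference server completes $i$, consider $Y+mz$ while $z>0$. If $i$ is served, then $mz$ falls at rate $mr_m$ and $Y$ grows at rate at most $\rho$. If $i$ is not served, then $z$ is constant and $m$ users ahead of it are served. In both cases $Y+mz$ falls at rate at least $m\eta$. It starts at no more than $2mF_i$, so $z$ vanishes within $2F_i/\eta$. ∎

**Theorem 4.** *In the model of Section II, as $\xi\to\infty$:*

*a) For a peaked channel, $X^*(\xi)$ and $\bar X^*(\xi)$ are both $\Theta(1/s_K)$.*

*b) For a smooth channel, $X^*(\xi)=\Theta(1/s_K)$ and $\bar X^*(\xi)=\Theta(\xi+\Psi(\xi))$.*

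*Proof.* Theorems 1–3 give the lower bounds. For the upper bounds we apply Lemma 6, noting that $\xi=O(1/s_K)$ by (3).

For a), take $h_k=b(1-q^k)$. Its increments $bpq^{k-1}$ are the rates obtained by serving the first user, in a fixed order, whose channel is at its peak. Hence $\mathcal P(h)\subseteq\mathcal C\subseteq\bar{\mathcal C}$. Here $B=q/p$ and $G-g_{K+1}\ge s_{K+2}=\Omega(s_K)$.

For b) in the exact region, take $h_k=g_{2K}\min\{1,k/(2K)\}$, which is allowed by (2). Then $4B+2=4K$. By Lemma 3, $G-g_{K+1}=\Theta(Ks_K)$.

For b) in the polymatroid region, take $h_k=\min\{g_k,g_m\}$ with $m\ge2K$. Then $B=B_m\ge1-1/g_2>0$, so $4B+2=O(B_m)$. Now take the infimum over $m$. ∎

## V. Results for Common Channel Models

We now derive Table I, using the identity $B_m=\frac1{g_m}\sum_{k\le m}(k-1)s_k$.

*1) Finitely many rates.* Here $H=q$ on an interval just below $b$, so $s_k=\Theta(q^k)$. Also $K=b\xi+O(1)$, by (3) and (5). The online stretch is therefore $\Theta(q^{-b\xi})$ in both regions. For ON/OFF channels, $g_k=b(1-q^k)$, so the proof of Theorem 4a shows that the two regions coincide. The exponential loss thus occurs in a system where the polymatroid assumption of [1] holds exactly.

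*2) Uniform rate.* Here $g_k=2k/(k+1)$ and $s_k=2/(k(k+1))$. Thus $K=\Theta(\xi)$ and $X^*(\xi)=\Theta(\xi^2)$. For $m\ge2K$ we have $B_m=\Theta(\log m)$ and $g_m-g_{K+1}=\Theta(1/K)$. Hence $\bar X^*(\xi)=\Theta(\xi\log\xi)$.

*3) Rayleigh fading.* Lemma 3 gives $g_k=\Theta(\log\log k)$ and $s_k=\Theta(1/(k\log k))$. Thus $K=\Theta(\xi\log\log\xi)$ and $X^*(\xi)=\Theta(\xi\log\xi\log\log\xi)$. On the other hand,

$$B_{2K}=\Theta\Big(\frac{K}{g_K\log K}\Big),\qquad g_{2K}-g_{K+1}=\Theta\Big(\frac1{\log K}\Big).$$

So $\Psi(\xi)=O(\xi)$ and $\bar X^*(\xi)=\Theta(\xi)$. For this channel, the polymatroid approximation hides an unbounded ratio between online and offline stretch.

## VI. Conclusion and Future Work

For peaked and smooth i.i.d. fast-fading channels and large $\xi$, the common-deadline optimality of [1] does not extend to a common stretch limit, whichever online policy is used. In the exact region, the best guarantee has the order of the inverse marginal diversity gain. The Reference-Tracking policy attains the optimal order in both regions.

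These are worst-case bounds, and the constructions use widely separated file sizes. The constants for smooth channels are too weak to say anything about the small values of $\xi$ simulated in [1]. We leave open the dependence on the ratio of file sizes and the delay violation probability under Poisson arrivals.

## Appendix A: Proof of Lemma 3

Concavity and $\Phi(0)\ge0$ give $y\ge\delta\ln K$, so $\epsilon\le1/\ln K$.

Write $x=\ln K+u\ge0$. By Definition 1b:

- $\Phi'(x)\le\delta$ for $u\ge0$;
- $\Phi'(x)\le\beta^{1-u}\delta$ for $u<0$;
- $\Phi'(x)\ge\delta/\beta$ for $0\le u\le1$.

A change of variable in (1) gives

$$s_k=\int_0^\infty\Phi'(x)e^{-x}(1-e^{-x})^{k-1}\,dx.$$

Let $aK\le k\le2K$, with $K$ large. The last factor is at most $\exp(-ae^{-u}/2)$, so the upper bounds on $\Phi'$ give $s_k=O(\delta/K)$. For $0\le u\le1$ that factor is at least $(1-1/K)^{2K}\ge1/16$, so $s_k=\Omega(\delta/K)$.

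The maximum of $K$ independent copies of $U$ has distribution function $(1-e^{-x})^K$. Therefore

$$g_K-y\le\int_{\ln K}^\infty\Phi'(x)Ke^{-x}\,dx\le\delta,$$

$$y-g_K\le\int_0^{\ln K}\Phi'(x)(1-e^{-x})^K\,dx\le\delta\int_{-\infty}^0\beta^{1-u}\exp(-e^{-u})\,du=O(\delta).$$

Summing the estimates for $s_k$ gives $g_k=g_K+O(\delta)=g_K(1+O(\epsilon))$. Finally, $\tau/\epsilon=Ky/(g_K\delta)=\Theta(K/\delta)=\Theta(1/s_K)$. ∎

## Appendix B: Proof of Theorem 3

We already have $X\ge\xi$, so it remains to show $\Psi(\xi)=O(X)$. Let $n=2\lfloor K/16\rfloor$ and $u_j=g_j/g_n$. For large $K$, Lemma 3 gives $g_{n/2}\ge g_K/2$, and hence $n/g_{n/2}\le\tau/4$.

*The traffic.* Starting at time 0, there are $n$ consecutive stages of length $1/g_n$. A long user of size 1 arrives at the start of each. Stage $j$ is divided into $N$ equal periods, where $N$ is large. Each period begins with a batch of $n$ short users of size

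$$f_j=\frac{1-u_j/2}{nN}.$$

*An offline schedule.* In stage $j$, give the $i$th youngest long user the rate $s_i/2$. Divide the rate $g_n-g_j/2$ equally among the current batch.

This is the average of two vectors in $\bar{\mathcal C}$. The first divides $g_n$ equally among the batch and gives the long users nothing. The second gives the long users $s_1,\dots,s_j$ and divides $g_n-g_j\le g_{n+j}-g_j$ equally among the batch.

Each batch finishes at the end of its period, with stretch at most $2n/g_n\le\tau/2$. After the last stage, the $i$th youngest long user has received $u_i/2$, so all residual sizes of long users lie in $[1/2,1]$.

Now serve the long users in proportion to their residual sizes, at total rate $g_{n/2}$. This is feasible by (2). Everything finishes at a time $t_1\le n/g_n+n/g_{n/2}\le\tau/2$, which is therefore 1-clearing.

*The lag of $\Pi$.* The offline schedule could instead serve any one batch alone, in the first $1-u_j/2$ of its period. This delays the long users by at most $1/N$. For large $N$, the end of that part of the period is therefore $f_j$-clearing.

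During this first part, $\Pi$ must give the batch at least $(n-\Lambda)f_j$. The batch and the long users have total rate at most $g_{2n}$. So the long users receive at most

$$\frac{g_{2n}-g_n}{Ng_n}+\frac{\Lambda}{nN}.$$

During the rest of the period they have total rate at most $g_j$, and so receive at most $u_j^2/(2N)$. Summing over all periods and using Lemma 3, they receive at most

$$\frac12\sum_{j\le n}u_j^2+\Lambda+O(\epsilon K)$$

during the stages. The offline schedule gives them $\frac12\sum_{j\le n}u_j$.

Between the last stage and $t_1$, the policy gains at most $(g_n-g_{n/2})n/g_{n/2}=O(\epsilon K)$ on the offline service of the long users. Its backlog at $t_1$ is at most $\Lambda$. Hence

$$\Sigma:=\sum_{j\le n}u_j(1-u_j)\le4\Lambda+O(\epsilon K).$$

Let $j_0$ be the number of indices $j\ge1$ with $u_j<1/4$. Since $g_{2j_0}\le2g_{j_0}<g_n/2$, we have $2j_0<n$, and $u_j\in[1/4,1/2)$ for $j_0<j\le2j_0$. Thus $j_0\le16\Sigma/3$. For $j_0<j\le n$ we have $1-u_j\le4u_j(1-u_j)$. Consequently

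$$B_n\le10\Sigma=O(\Lambda+\epsilon K). \tag{11}$$

*The flood.* Start a flood at any clearing time. By (4), the old users and flood users have total size at most $5g_KT$. Each is present for at most $X$ times its size. So their average number during the flood is at most $m=\lceil5Xg_K\rceil$, and $m\ge2K$. Lemmas 1a and 2 give

$$\Lambda\le X(g_m-g_K). \tag{12}$$

Put $\Delta=g_m-g_{K+1}$. By Lemma 3, $\Delta=\Omega(\delta)$. It follows that $g_m-g_n=O(\Delta)$ and $\epsilon K=O(\delta\tau)=O(X\Delta)$. Then (11) and (12) give $B_n=O(X\Delta)$. Finally, since $m/g_m\le6X$,

$$B_m\le B_n+\frac{m(g_m-g_n)}{g_m}=O(X\Delta).$$

By (9), $\Psi(\xi)=O(X)$. ∎
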